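# Generating the Edges at a Degenerate Vertex: Vertex Enumeration for Totally Unimodular Systems

Claude

*Autonomous unpublished manuscript*

Balas and Padberg [*Opns. Res.* **23**, 74–90 (1975)] gave a column-generating procedure for finding the integer vertices adjacent to a degenerate vertex of a set-partitioning problem. They did not bound its work in terms of the number of vertices found. We obtain such a bound for every linear system with a totally unimodular matrix and an arbitrary rational right-hand side. The neighbors of a vertex can be listed in time linear in their number, and all vertices in time quadratic in theirs, up to a factor polynomial in the input length. The polyhedron may be degenerate and unbounded. If extreme directions are counted in the output, the running time remains polynomial after adding a fixed number of arbitrary columns and, for node-arc incidence matrices, also a fixed number of arbitrary rows. For set partitioning with an integral relaxation, the neighbors of a vertex can be listed with polynomial delay.

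---

CONSIDER the polyhedron

$$X=\{x\in R^n \mid Ax=b,\ x\ge 0\},$$

where $A$ is a rational $m\times n$ matrix and $b$ is a rational vector. At a nondegenerate vertex, the edges of $X$ can be read from the simplex tableau. At a degenerate vertex they have to be assembled from its columns, and there may be exponentially many.

BALAS AND PADBERG [4] met this difficulty in set partitioning, where $A$ is a 0-1 matrix and $b=e=(1,\dots,1)$. They characterized the composite columns that lead to adjacent integer vertices, and generated them by processing the degenerate rows in turn. Their procedure is finite, but its intermediate tableaux are not shown to be small when the answer is small. We ask when the edges can be generated in time polynomial in their number. The question is substantial even in the first case their paper mentions, that of a totally unimodular matrix, where optimization itself is easy.

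Output-polynomial vertex enumeration is known for nondegenerate polyhedra [3, 8], for 0-1 polytopes given by inequalities [5], and for polytopes of bounded branch-width [15]. PROVAN [12] obtained it for network polyhedra and their duals. ELBASSIONI AND MAKINO [9] obtained it for covering polyhedra $\{x\ge0\mid Ax\ge e\}$ with a totally unimodular 0-1 matrix. We know of no such result for totally unimodular systems in general. Degeneracy defeats the standard general-purpose methods [2], and KHACHIYAN ET AL. [10] showed that vertex enumeration is NP-hard for unbounded polyhedra given by a node-arc incidence matrix with one additional row.

To *list $K$ members* of a finite set will mean to output $K$ distinct members, or all of them if there are fewer. Doubling $K$ lists the whole set without advance knowledge of its size. We write poly for a polynomial in the input length. Our results are as follows.

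(a) If $A$ is totally unimodular, then $K$ neighbors of a given vertex can be listed in time $K\cdot$poly, and $K$ vertices of $X$ in time $K^2\cdot$poly. No assumption is made on $b$, on degeneracy, or on boundedness.

(b) If $A$ is totally unimodular apart from $k$ specified columns, with $k$ fixed, then $K$ of the vertices and extreme directions of $X$ can be listed in time $K^{k+2}\cdot$poly. For a node-arc incidence matrix, the time remains polynomial when a fixed number of arbitrary rows is also added.

(c) For set partitioning, the adjacent integer vertices can be listed with $O(mn)$ integer feasibility tests per vertex. These tests are linear programs when $X$ is integral.

The main result is (a). In view of [10], it does not survive the addition of one arbitrary row unless P = NP. We do not settle vertex enumeration for arbitrary bounded polyhedra.

Section 1 expresses edges as circuits and proves (c). Section 2 describes how circuits behave under the decomposition of a totally unimodular matrix. Section 3 states the generating procedure and proves (a), and Section 4 proves (b). Section 5 contains a numerical example.

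## 1. ADJACENT VERTICES AND CIRCUITS

LET $L$ be a subspace of $R^E$. A nonzero $x\in L$ is *elementary* if the vectors of $L$ supported in $\operatorname{supp}x$ form a line. The supports of the elementary vectors are the *circuits* of a matroid $M(L)$. A set is *independent* if it contains no circuit, a *loop* is a one-element circuit, and a *cycle* is a disjoint union of circuits.

The space $L$ is *regular* if every elementary vector is a multiple of a vector with entries $0,\pm1$. The elementary vectors with such entries are its *signed circuits*. Regular spaces are always given by totally unimodular matrices. We use the following standard facts [11, 16].

**(F1)** The kernel and the column space of a totally unimodular matrix are regular. Regularity is preserved by projecting out coordinates and by reversing their signs.

**(F2)** Every vector of a subspace $L$ is a sum of elementary vectors whose nonzero entries agree with it in sign. The extreme rays of $C(L)=\{x\in L\mid x\ge0\}$ are spanned by the nonnegative elementary vectors.

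**(F3)** If $L$ is regular, its integer vectors reduce modulo 2 to the cycles of $M(L)$. Two regular spaces with the same matroid differ by sign reversals of coordinates, which can be found in polynomial time.

**Lemma 1.** *Let $X=\{x\in x^0+L\mid x\ge0\}$, and let $\bar x$ be a vertex with support $B$. For $i\in B$, obtain $L^i$ from $L$ by projecting out the coordinates in $B-\{i\}$ and reversing the sign of coordinate $i$. The directions of the edges at $\bar x$ along which $x_i$ decreases correspond bijectively, up to scaling, to the nonnegative elementary vectors of $L^i$ that contain $i$ in their support. Every bounded edge at $\bar x$ arises for some $i\in B$.*

*Proof.* The set $B$ is independent, so the projection is injective on $L$. Let $z\in L$ be nonnegative outside $B$, with $z_i<0$. It is an edge direction exactly when the vectors of $L$ supported in $B\cup\operatorname{supp}z$ form a line. This says that the image of $z$ is elementary in $L^i$. An edge is bounded exactly when some coordinate decreases along it, and that coordinate lies in $B$. ∎

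Thus the basic task is to list the nonnegative circuits through a given element. In set partitioning there is a more direct route.

Suppose $A$ is a 0-1 matrix without zero columns and $b=e$. Identify an integer solution with its set of columns, and say that two columns *meet* if they have a 1 in a common row. Two solutions $Q,Q'$ are adjacent if and only if their symmetric difference is connected under this relation. This is the basis-free form of Theorem 3 of [4]; see also [6].

**Theorem 1.** *The integer vertices adjacent to a set-partitioning solution $Q$ can be listed with $O(mn)$ tests, and polynomial further work, before each output and before termination. Each test asks whether an integer solution exists with some variables fixed at 0 or 1. If $X$ is integral, in particular if $A$ is totally unimodular, balanced, or perfect, the delay is polynomial.*

*Proof.* Classify the neighbors $Q'$ by the smallest index $j_0$ in $Q'-Q$. For each $j_0\notin Q$, forbid the smaller indices outside $Q$, and grow a set $F$ of entering columns from $F=\{j_0\}$. Let $H(F)$ consist of the columns of $Q$ that meet a column of $F$. We keep $F\cup H(F)$ connected.

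Test whether some solution contains $F$ and no forbidden column. If one does, its symmetric difference with $Q$ has a component containing $F$. Exchanging that component alone gives a neighbor of $Q$ with the same two properties. Hence every successful test leads to an output.

If $F$ and $H(F)$ cover the same rows, then $F\cup H(F)$ is the whole component, and we output $(Q-H(F))\cup F$. Otherwise, take the first row covered by $H(F)$ but not by $F$. Every neighbor containing $F$ covers this row by exactly one column $j$, and $j\notin Q$. Branch on $j$, testing $F\cup\{j\}$ in each case. Connectedness is preserved, and each neighbor is reached once. The search has depth at most $m$, with at most $n$ branches at each level.

If $X$ is integral, each test asks whether a face of $X$ is nonempty. ∎

This proof depends on the unique decomposition of the difference of two solutions into edge directions. Totally unimodular systems do not have that property in general.

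## 2. COMPOSITION OF CIRCUITS

LET $L\subseteq R^{E\cup T}$ be regular, with $E\cap T=\emptyset$. We call $T$ a *port* if it is a single element that is not a loop, or a *triangle*, meaning a set of three elements whose indicator $1_T$ is a signed circuit. Put $Y=R^T$ in the first case and $Y=R^T/\langle1_T\rangle$ in the second. The *class* of a vector of $R^T$ is its image in $Y$.

A *type* is a vector $y=\sigma1_t$, where $t\in T$ and $\sigma=\pm1$. On a triangle, put

$$\hat y=y-\sigma1_T .$$

The vector $\hat y$ has the same class as $y$. It is the sum of two types, called its *halves*. The vectors $0$, $y$, and $\hat y$ are the *patterns* on $T$.

A *link* is a nonzero $x\in R^E$ with independent support such that $(x,q)\in L$ for some $q$. The class of $q$ is nonzero and is determined by $x$; we call it the class of $x$. For independent $Z\subseteq E$, let $W(Z)$ be the subspace of $Y$ consisting of $0$ and the classes of the links supported in $Z$. Two links supported in $Z$ with the same class are equal, since their difference gives a vector of $L$ supported in $Z$.

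A link $x$ is *thin* if $\dim W(\operatorname{supp}x)=1$, and *fat* if this dimension is 2. In a network, a link is a path between two nodes of the triangle, and it is fat when it passes through the third.

**Lemma 2.** *(i) If a link $x$ has the class of a type $y$, then $(x,y)$ is a signed circuit.*

*(ii) Every thin link has a positive multiple $x$ whose class is that of a type $y$. If $T$ is a triangle, then $(x,\hat y)$ is also a signed circuit.*

*(iii) If $(x,q)$ is a signed circuit with $x\ne0$ and $q\neq0$, then $x$ is a link. Either $q$ is a type, or $q=\hat y$ for a type $y$ and $x$ is thin.*

*Proof.* (i) Adding one element to an independent set creates at most one circuit. Thus $(x,y)$ is elementary, and it has an entry $\pm1$.

(ii) The claim is immediate for a one-element port. Let $T$ be a triangle and $(x,q)\in L$. Since $x$ is thin, $(x,q)$ and $(0,1_T)$ span the vectors of $L$ supported in $\operatorname{supp}x\cup T$. Hence $(x,q-q_t1_T)$ is elementary for each $t\in T$. Scale $x$ to have entries $0,\pm1$. By regularity, all differences $q_t-q_{t'}$ are $0$ or $\pm1$, and they are not all zero. So $q$ has the class of a type $y$, and $(x,\hat y)$ is one of the elementary vectors just found.

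(iii) The support of $x$ is a proper subset of a circuit, so $x$ is a link. The vector $q$ has at most two nonzero entries, because a triangle is itself a circuit. Suppose it has two, and let $t$ be one of them. If $x$ were fat, then $\operatorname{supp}x\cup\{t\}$ would contain a smaller circuit, by (i). Hence $x$ is thin, and (ii) gives $q=\hat y$. ∎

In particular, replacing a pattern $\hat y$ by $y$ in a signed circuit that has other nonzero entries gives another signed circuit. We call this operation *shortening*.

Now let $L_h\subseteq R^{E_h\cup T}$, $h=1,2$, be regular spaces with a common port $T$ and disjoint sets $E_1,E_2$. Their *composition* is

$$L_1*L_2=\{(x_1,x_2)\mid (x_1,q)\in L_1,\ (x_2,q)\in L_2\text{ for some }q\}.$$

For $T=\emptyset$ this is the direct sum. Let $D(y)$ be the set of thin links of $L_2$ with the class of the type $y$. Let $D(\hat y)$ be the set of fat links with that class, and put $D(0)=\{0\}$.

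**Lemma 3.** *The space $L_1*L_2$ is regular. Its signed circuits $(x_1,x_2)$ with $x_1\neq0$ correspond bijectively to the pairs consisting of a signed circuit $(x_1,q)$ of $L_1$, with $x_1\ne0$, and a vector $x_2\in D(q)$.*

*Proof.* The vectors of $L_1*L_2$ supported in $E_h$ are exactly those of $L_h$ supported in $E_h$. This accounts for the elementary vectors with one part zero.

If both parts of an elementary vector are nonzero, their supports $Z_1,Z_2$ are independent. The parts are therefore links of a common class. For any two links of a common class, the vectors of $L_1*L_2$ supported in $Z_1\cup Z_2$ form a space isomorphic to $W_1(Z_1)\cap W_2(Z_2)$. Hence $(x_1,x_2)$ is elementary exactly when at least one link is thin.

By Lemma 2, the vector can then be scaled so that the common class is that of a type $y$ and all entries are $0,\pm1$. This proves regularity. If $x_2$ is thin, take $q=y$. If $x_2$ is fat, then $x_1$ is thin, and we take $q=\hat y$. Lemma 2 shows that this correspondence is bijective. ∎

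Nonnegativity imposes two relations among the classes.

**Lemma 4.** *Let $T$ be a triangle and $y$ a type.*

*(i) A nonnegative fat link of class $y$ is the sum of two nonnegative thin links whose classes are the halves of $\hat y$.*

*(ii) If both halves of $\hat y$ are classes of nonnegative links, then so is $y$.*

*Proof.* (i) Let $x$ be the fat link. Each half is the class of a link supported in $\operatorname{supp}x$; call these links $x'$ and $x''$. By uniqueness, $x=x'+x''$. All three have entries $0,\pm1$, and $x$ equals 1 on its support. Thus $x'$ and $x''$ are nonnegative, with disjoint nonempty supports. If either were fat, its support would carry a link of class $y$ different from $x$, contradicting uniqueness.

(ii) If $x',x''$ are the given links, then $(x'+x'',y)\in L$. By (F2), one of its elementary components is a positive multiple of $(x,y)$ for some $x\ge0$. ∎

We now invoke SEYMOUR's theorem in the following form [17; see also 11]. A simple regular matroid of rank $r\ge6$ satisfies one of these alternatives.

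**(S1)** It is graphic or cographic, is 3-connected, and has no 3-separation with at least four elements on each side.

**(S2)** It is the sum of two loopless regular matroids $M_1,M_2$ along a common set $T$ that is empty, a single element, or a three-element circuit of both. Their ranks satisfy $r_1,r_2<r$ and $r\le r_1+r_2\le r+2$.

The cycles of the sum in (S2) are the symmetric differences $C_1\triangle C_2$ of cycles of $M_1$ and $M_2$ that agree on $T$. The alternative, the summands, and the representing graphs or matrices can be found in polynomial time [16, 18].

The *circulation space* of a directed graph is the kernel of its node-arc incidence matrix. Its *tension space* is the row space of that matrix.

**Theorem 2.** *In polynomial time, a loopless regular space can be expressed as the composition of loopless regular pieces $L_v$ arranged in a tree. Adjacent pieces share a port or the empty set, and each element of a port belongs to exactly two pieces. Each piece is of one of the following kinds:*

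*(i) a space whose matroid has rank at most 5;*

*(ii) a circulation space;*

*(iii) the tension space of a connected graph in which each triangular port consists of all the arcs at some node, called its center.*

*Proof.* Start with a single piece. Whenever the simplification of a piece has rank at least 6 and satisfies (S2), split it. Put each parallel class in the summand that contains its representative.

An existing triangular port may be divided by the split, say with two elements in $M_1$ and one element $f$ in $M_2$. Write it as $C_1\triangle C_2$. After adding $T$ to both cycles if necessary, we may assume $|C_2\cap T|\le1$. Since $f$ is not a loop, $C_2=\{f,t\}$ for some $t\in T$. Move $f$ to $M_1$ as an element parallel to $t$. This changes neither the sum nor the ranks. In this way every existing port comes to lie in one summand.

It remains to choose signs for the split. Represent $M_h$ by a regular space $L_h$, with $1_T\in L_h$ if $T$ has three elements. By Lemma 3, $L_1*L_2$ is regular, and by (F3) each of its circuits is a cycle of the sum. Conversely, take cycles $C_1,C_2$ agreeing on $T$. We may again assume that they contain at most one element of $T$. They are supports of $0,\pm1$ vectors of $L_1$ and $L_2$, whose signs can be made to agree on $T$. Hence $C_1\triangle C_2$ is a cycle of $M(L_1*L_2)$.

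The composition therefore has the required matroid. By (F3), sign reversals outside $T$ make it equal to the piece being split. The existing ports remain ports.

Induction on the rank inequalities in (S2) shows that a space of rank $r\ge3$ produces at most $r-2$ pieces. Thus the process takes polynomial time. By (F3), the graphic and cographic pieces that remain are circulation and tension spaces of suitably oriented graphs.

Consider a cographic piece of rank at least 6. Its simplification is represented by a simple 3-connected graph $G$, and a triangle is a minimal cut with three edges. Suppose both sides of this cut had at least two nodes. Since all degrees are at least 3, each side would contain a cycle, hence at least three edges. The edges on one side, together with one edge of the cut, would then give a 3-separation excluded by (S1). So every triangle consists of the three edges at a node of $G$.

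If several ports correspond to the same node, split them off into a piece of rank 2, joined to the present piece by one new parallel copy of the triangle. Signs are chosen as before.

Finally, restore parallel elements by subdividing the edges of $G$. On each subdivided edge, place the element of a triangular port next to the center of that port. Each node is the center of at most one port, and ports are disjoint, so these placements are compatible. This gives (iii). ∎

## 3. A COLUMN-GENERATING PROCEDURE

WE FIRST generate circuits within one piece. Partition its elements into *blocks*, namely its ports and its remaining single elements. Prescribe a nonzero pattern $p$ on one block $T_0$. On every other block, specify a set of *allowed* patterns that contains $0$. On triangles we require:

**(A1)** If $\hat y$ is allowed, so are both its halves.

**(A2)** If both halves of $\hat y$ are allowed, then $y$ or $\hat y$ is allowed.

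A signed circuit with pattern $p$ on $T_0$ is *allowed* if all its other patterns are allowed. It is *usable* if each nonzero entry outside $T_0$, taken by itself, is an allowed type.

By (A1), allowed circuits are usable. By (A2), a usable circuit becomes allowed when its disallowed patterns are shortened. There may be many more usable circuits than allowed ones, so we cannot simply generate the former and discard the surplus.

**Lemma 5.** *For each piece in Theorem 2, the allowed circuits can be listed with polynomial delay.*

*Proof.* In a piece of rank at most 5, circuits have at most six elements, and exhaustive search suffices. For each of the other two kinds we give a search tree of polynomial depth and branching. In each case a polynomial test decides whether a branch contains an allowed circuit.

*(i) Circulation spaces.* The pattern $p$ traverses a path of one or two arcs. We must close it to a simple cycle without using further arcs of $T_0$. A simple cycle uses the arcs of any other triangle consecutively. Grow the closing path by appending, at each step, an allowed nonzero pattern from a block not yet used.

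A partial path can be completed exactly when its target can be reached through unused blocks, along arcs in usable directions, without revisiting a node. Necessity is clear. For sufficiency, take such a completion and shorten its disallowed patterns; this does not affect the partial path. The test is a reachability computation, and each allowed circuit has a unique sequence of steps.

*(ii) Tension spaces.* A signed circuit is the signed cut of a node set $U$ such that both $U$ and its complement are nonempty and connected. The pattern $p$ determines on which sides the ends of the arcs of $T_0$ lie. Reversing all arcs if necessary, assume that $U$ contains the center of $T_0$ when $T_0$ is a triangle.

A state of the search is a pair $(S,R)$ of disjoint node sets, with $S$ connected. It represents the conditions $S\subseteq U$ and $R\cap U=\emptyset$. Initially, $S$ and $R$ contain the ends of the arcs of $T_0$, on their prescribed sides. Fix a node $r$ in the initial set $R$.

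To test whether a usable circuit fits the state, start with $U=S$ and apply these rules until neither adds a node:

- If an arc outside $T_0$ crosses the cut in an unusable direction, add its outer end to $U$.
- Add to $U$ every node that cannot be reached from $r$ without entering $U$.

Stop with failure if $U$ meets $R$. Every node added belongs to the set $U$ of every usable circuit fitting the state. If there is no failure, the final set and its complement are connected and give such a circuit. Thus the test is exact.

We maintain the following invariant for the triangular blocks other than $T_0$: *if the center is in $S\cup R$, then every usable circuit fitting the state has an allowed pattern on that block.* Initially it is vacuous, because blocks are disjoint. For the same reason, no two centers are adjacent.

Shortening a pattern moves only its center across the cut. Under the invariant, a state therefore admits an allowed circuit whenever it admits a usable one.

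To branch, choose a node $z\notin S\cup R$ adjacent to a node $a\in S$. If $z$ is not a center, put it in $S$ or in $R$. If $z$ is a center, use the following branches, discarding any that conflict with the state.

1. Put $z$ in $S$, and assign its neighbors to $S$ and $R$ in each way that gives an allowed pattern. The set $S$ remains connected.
2. Put $z$ in $R$. Also put in $R$ each neighbor $a'\neq a$ for which cutting exactly $za$ and $za'$ would give a disallowed pattern.

In branch 2, the three neighbors of $z$ cannot all lie in $U$, since $z$ would be separated from $r$. The cut therefore contains $za$ and at most one other arc at $z$. Consequently, branch 2 excludes exactly the disallowed two-arc patterns.

The invariant is preserved, and each allowed circuit fitting the old state fits exactly one new state. When no undecided node is adjacent to $S$, connectedness forces $U=S$, and we output its cut. ∎

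We can now assemble the pieces. Let $L$ be a loopless regular space, and let $i$ be the element through which circuits are wanted. Root the tree of Theorem 2 at the piece containing $i$. Discard any subtree attached by an empty set, since it contributes to no circuit through $i$.

Let $T_v$ be the port joining $v$ to its parent, with $T_v=\{i\}$ at the root. Let $L^v$ be the composition of $v$ and its descendants. By Lemma 3, this space is regular and has $T_v$ as a port. For a nonzero pattern $p$ on $T_v$, define

$$\Gamma_v(p)=\{x\ge0\mid (x,p)\text{ is a signed circuit of }L^v\}.$$

By Lemma 2, $\Gamma_v(y)$ consists of all nonnegative links of class $y$. On a triangle, $\Gamma_v(\hat y)$ consists of the thin ones among them.

The procedure computes a list $G_v(p)$ of $K$ members of $\Gamma_v(p)$. It treats each piece $v$ after its children, as follows.

1. For each child $c$, put $D_c(0)=\{0\}$. If $T_c$ is a single element, put $D_c(y)=G_c(y)$ for both types. If $T_c$ is a triangle, put
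$$D_c(y)=G_c(\hat y),\qquad
D_c(\hat y)=\begin{cases}G_c(y)-G_c(\hat y),&|G_c(\hat y)|<K,\\ \emptyset,&\text{otherwise.}\end{cases}$$

2. Allow the pattern $q$ on $T_c$ exactly when $D_c(q)\ne\emptyset$. On each original element of the piece outside $T_v$, allow $0$ and $+1$.

3. For each nonzero pattern $p$ on $T_v$, generate the allowed circuits $z$ of $L_v$ by Lemma 5. In each $z$, replace the pattern $q$ on every child port $T_c$ by a member of $D_c(q)$, in all possible ways. Put the resulting vectors in $G_v(p)$. Stop when there are $K$ of them or the possibilities are exhausted.

**Theorem 3.** *Given a regular space $L\subseteq R^n$ and an index $i$, one can list $K$ nonnegative signed circuits with $x_i=1$ in time $K\cdot$poly.*

*Proof.* If $i$ is a loop, the only answer is the unit vector. Other loops occur in no circuit through $i$ and can be deleted. We show by induction up the tree that the procedure computes the stated lists. The list for the pattern $+1$ at the root is then the answer.

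*(i) The allowed patterns satisfy (A1) and (A2).* If $|G_c(\hat y)|<K$, this list contains every nonnegative thin link of class $y$. Hence $D_c(\hat y)$ always consists of fat links, while $D_c(y)$ consists of thin links. Lemma 4(i) gives (A1). Whenever a nonnegative link of class $y$ exists, at least one of $D_c(y)$ and $D_c(\hat y)$ is nonempty. Lemma 4(ii) then gives (A2).

*(ii) The outputs are correct and distinct.* Apply Lemma 3 once for each child. Every member of $\Gamma_v(p)$ has a unique representation by a signed circuit $z$ of $L_v$ and nonnegative vectors $x_c$. Here $z$ has pattern $p$ on $T_v$ and is nonnegative on the original elements. The vector $x_c$ is zero, a thin link of class $y$, or a fat link of class $y$, according as $z$ has pattern $0$, $y$, or $\hat y$ on $T_c$. Conversely, every such choice represents a member of $\Gamma_v(p)$. Step 3 makes only choices of this form.

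*(iii) If fewer than $K$ vectors are produced, none is missing.* Suppose the member represented by $z$ and $(x_c)$ cannot be produced. Call a child *deficient* if $x_c$ is absent from the list for its pattern. At least one child is deficient.

If a deficient child has pattern $y$, then $|D_c(y)|=K$. If it has pattern $\hat y$, then either $|G_c(\hat y)|=K$ or $|G_c(y)|=K$. In both cases

$$|D_c(y)\cup D_c(\hat y)|\ge K .$$

At every deficient child, replace $x_c$ by any member of $D_c(y)$ in the first situation, or of $D_c(y)\cup D_c(\hat y)$ in the second. Shorten the pattern of $z$ whenever a fat link is replaced by a thin one. Each resulting circuit is allowed. These choices give at least $K$ distinct outputs, a contradiction.

Finally, each allowed circuit yields at least one output. There are at most twelve nonzero patterns per port and polynomially many pieces. The list differences in step 1 can be formed with a prefix tree. Lemma 5 therefore gives the time bound. ∎

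**Corollary 3.1.** *If $A$ is totally unimodular, then $K$ vertices of $X$ adjacent to a given vertex can be listed in time $K\cdot$poly.*

*Proof.* Take $L=\ker A$. Apply Theorem 3 to each space $L^i$ of Lemma 1, which is regular by (F1), and merge the lists. If any list has $K$ members, there are enough neighbors. Otherwise all bounded edges have been found. A ratio test gives the other end of each edge. ∎

**Corollary 3.2.** *If $A$ is totally unimodular, then $K$ vertices of $X$ can be listed in time $K^2\cdot$poly, whether or not $X$ is bounded. The same holds for a pointed polyhedron $\{u\mid Au\le b\}$.*

*Proof.* Find one vertex by linear programming, unless $X$ is empty. The graph of vertices and bounded edges is connected. Search it, requesting $K$ neighbors at each vertex, and stop when $K$ vertices are known or the search is exhausted. At most $K$ requests are made.

For the inequality form, the slack vector $b-Au$ identifies the polyhedron with $\{x\in b+L\mid x\ge0\}$, where $L$ is the column space of $A$. Lemma 1 and the same argument apply. ∎

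Several ingredients have antecedents. The searches in Lemma 5 adapt the path enumeration of READ AND TARJAN [14] and the cut enumeration of PROVAN AND SHIER [13]. Searching the vertex graph by listing cycles or cuts is Provan's approach [12]. Elbassioni and Makino [9] use Seymour's decomposition for their covering polyhedra, and tree decompositions close to Theorem 2 appear in [1] and [7].

The additional difficulty here is that two fat links cannot be joined, so the pieces cannot be enumerated independently. Conditions (A1) and (A2) allow this restriction to be enforced during the search. Truncating every list at $K$ then prevents a piece from consuming exponential time on links that the final answer never uses.

## 4. SIDE COLUMNS AND SIDE CONSTRAINTS

CALL a class of rational subspaces *enumerable* if it is closed under projecting out coordinates and $K$ extreme rays of $C(L)$ can be listed in time polynomial in $K$ and the input length. The regular spaces form such a class, with time $K\cdot$poly: apply Theorem 3 for every $i$.

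**Theorem 4.** *Fix $k$. Suppose we are given rational subspaces $L_0\subseteq L$, where $L_0$ belongs to an enumerable class and $\dim L-\dim L_0\le k$. Then $K$ extreme rays of $C(L)$ can be listed in time polynomial in $K$ and the input length. If $L_0$ is regular, the time is $K^{k+1}\cdot$poly.*

*Proof.* Use induction on $k$, and assume $L\ne L_0$. Choose a nonzero linear functional $h$ on $L$ that vanishes on $L_0$, and let $L'$ be its kernel. If $h$ vanishes on $C(L)$, replace $L$ by $L'$ and apply the induction hypothesis. Otherwise, use linear programming to find an extreme ray for each sign that $h$ takes on $C(L)$.

Let $r$ span an extreme ray with $h(r)\ne0$, and let $\pi$ project out its support. The kernel of $\pi$ on $L$ is the line through $r$. The extreme rays of $C(\pi L)$ therefore correspond to the two-dimensional faces of $C(L)$ containing $r$, and hence to the rays adjacent to $r$. A ratio test recovers the adjacent ray from its projection.

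Since $L=L'+\langle r\rangle$, we have $\pi L=\pi L'$, and

$$\dim\pi L-\dim\pi L_0\le k-1 .$$

By induction, we can list $K$ rays adjacent to $r$. Do so for every ray found with $h\ne0$, until $K$ rays are known or the search ends.

An exhausted search has found all rays. Those with $h>0$ correspond to the vertices of the pointed polyhedron $\{x\in C(L)\mid h(x)=1\}$, whose graph is connected. The same applies to $h<0$. A ray with $h=0$ has a neighbor with $h\neq0$, since any extreme ray and its neighbors span the linear hull of the cone.

There are at most $K$ recursive calls at each level. All numbers have polynomial length, since $k$ is fixed and rays can be stored as primitive integer elementary vectors. ∎

**Corollary 4.1.** *Fix $k$. If deleting $k$ specified columns from $A$ leaves a totally unimodular matrix, then $K$ of the vertices and extreme directions of $X$ can be listed in time $K^{k+2}\cdot$poly.*

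*Proof.* For nonempty $X$, these objects correspond to the extreme rays of $\{(x,\tau)\ge0\mid Ax=\tau b\}$. Setting $\tau$ and the $k$ specified variables to zero gives a regular subspace of codimension at most $k+1$. ∎

For networks we can also admit additional rows.

**Theorem 5.** *Fix $k$ and $l$. Suppose that deleting $k$ specified columns and $l$ specified rows from $A$ leaves a node-arc incidence matrix. Then $K$ of the vertices and extreme directions of $X$ can be listed in time polynomial in $K$ and the input length.*

*Proof.* Consider the subspaces $L$ of codimension at most $l$ in a given circulation space. Projecting out an arc amounts to contracting it, so this class is closed under projection. Coordinates that are identically zero can be represented by pendant arcs. By Theorem 4 and the homogenization in Corollary 4.1, it suffices to show that the class is enumerable.

Call a directed simple path or cycle $P$, with a designated first arc, *live* if some $x\in C(L)$ is positive on that arc and zero on every arc outside $P$ incident with an inner node of $P$. For a cycle, all nodes but the starting node are inner. Linear programming decides whether $P$ is live. If it is, linear programming also finds an extreme ray with the same property, which we call its witness.

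Initial segments of live paths and cycles are live, so all of them can be generated by adding one arc at a time. A given ray witnesses at most $n^2$ of them, where $n$ is the number of arcs, because the first arc and the length determine $P$. Consequently, we either obtain $K$ distinct rays or finish with a complete list of at most $Kn^2$ live paths and cycles.

Now consider the support of any extreme ray. Its circulation space meets $L$ in a line, and so has dimension at most $l+1$. Every node of the support has an entering and a leaving arc. Suppress the nodes of degree two, treating components that are single cycles separately. The remaining nodes have degree at least three, so the support is a union of at most $3(l+1)$ directed paths and cycles whose inner nodes have degree two. Each is live.

It remains to examine all unions of at most $3(l+1)$ members of the list, and to test each for being the support of a nonnegative elementary vector. This takes time $(Kn^2)^{3l+3}\cdot$poly. ∎

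Two limitations follow from [10], where it is proved that the negative directed cycles of a weighted graph cannot be listed in output-polynomial time unless P = NP.

First, those cycles correspond to the vertices of the polyhedron of nonnegative circulations of weight $-1$. Thus the extreme directions cannot be omitted from the count in Theorem 5, even for $k=0$ and $l=1$.

Second, consider the assignment problem on such a graph, with zero-cost diagonal entries. The neighbors of the identity assignment correspond to the directed cycles, and the improving neighbors to the negative ones. Algorithm II of [4] retains only the improving neighbors. Unless P = NP, these cannot be generated in time polynomial in their own number, even for this totally unimodular set-partitioning problem. Theorem 1 nevertheless lists all neighbors with polynomial delay.

## 5. NUMERICAL EXAMPLE

WE ILLUSTRATE the composition step on a network, where the result can be checked by inspection. The root piece has the arcs

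$$(2,5),\ (5,1),\ (5,3),\ (3,1),$$

and its child has the arcs

$$(1,4),\ (4,2),\ (4,3),\ (3,4),\ (3,2).$$

Their port consists of $t_1=(1,3)$, $t_2=(3,2)$, and $t_3=(2,1)$, with the opposite orientations in the child. We seek the nonnegative circuits through $(2,5)$. They correspond to the vertices of the unbounded polyhedron of unit flows from node 5 to node 2 on the other eight arcs.

For $K\ge5$, Table I gives the nonempty lists for nonzero patterns.

**TABLE I.** Lists supplied by the child

| Pattern $q$ | Kind of link | $D_c(q)$ |
|---|---|---|
| $1_{t_1}$ | thin | 1-4-3 |
| $1_{t_2}$ | thin | 3-2, 3-4-2 |
| $-1_{t_3}$ | thin | 1-4-2 |
| $1_{t_1}+1_{t_2}$ | fat | 1-4-3-2 |

The root has four allowed circuits. Substitution gives the five cycles in Table II.

**TABLE II.** Circuits generated at the root

| Path in the root | Pattern | Output |
|---|---|---|
| 2-5-1 | $-1_{t_3}$ | 2-5-1-4-2 |
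| 2-5-1 | $1_{t_1}+1_{t_2}$ | 2-5-1-4-3-2 |
| 2-5-3 | $1_{t_2}$ | 2-5-3-2, 2-5-3-4-2 |
| 2-5-3-1 | $-1_{t_3}$ | 2-5-3-1-4-2 |

The fat links 2-5-3-1 and 1-4-3-2 are never joined; their union would visit node 3 twice.

If the arc $(3,2)$ is removed, both halves of $1_{t_1}+1_{t_2}$ remain allowed, but the pattern itself does not. The second circuit of Table II is then usable but not allowed. The search of Lemma 5 omits it and retains its shortening, the first circuit.
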